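\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\Pout}{P_{\rm out}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A sharp computational threshold for learning\\ deep neural networks beyond linear models}
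\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study supervised learning from a teacher network with Gaussian weights, a smooth odd activation, $d$-dimensional Gaussian inputs and any fixed number of hidden layers of width of order $p\ge d$. With few samples this problem is known to be equivalent to learning a generalized linear model. We find the number of samples at which the equivalence ends for computationally limited learners: it is $n_*=\min\{pd^{3/2},d^3\}$, whatever the depth. With $d^{-\delta}n_*$ samples, no predictor of degree $d^{c}$ in the labels improves on the linear model. With $d^{\delta}n_*$ samples, a polynomial-time algorithm does. When the widths are proportional to $d$ the transition is all-or-nothing: from $d^{5/2+\delta}$ samples we recover the weights of every layer in polynomial time, with polynomially small error, even at depth $c\log d$. About $d^2$ samples suffice with unlimited computation, so these networks have a hard phase, in the low-degree sense, from $d^2$ to $d^{5/2}$ samples. The lower bound rests on estimates, up to polynomially large order, for the joint cumulants of a deep network conditioned on its linear part.
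\end{abstract}

\section{Introduction}

A neural network with random weights computes a strongly non-linear function, yet a learner who sees few of its input-output pairs cannot exploit this. Camilli, Tieplova and Barbier \cite{CTB} proved that an overparametrized teacher with one hidden layer then has the same Bayes-optimal generalization error as a generalized linear model (GLM), in which everything but the linear part of the teacher is replaced by noise. This \emph{Gaussian equivalence}, conjectured in \cite{CKZ}, was extended to all depths in \cite{CTBB}. As noted in \cite{CTB}, it has to fail when data become abundant. Locating the failure is a central problem, because only past that point is anything gained from the hidden layers.

The problem has a statistical and a computational version. For widths proportional to the input dimension $d$, the replica analysis of \cite{BCNPS} predicts that the Bayes-optimal learner starts to align with the teacher's hidden units at $n=\Theta(d^2)$ samples. The same work asks whether training algorithms can follow, and finds numerically that they often cannot. On the rigorous side, the algorithm of \cite{DSV} learns random deep networks with a number of samples that is polynomial in $d$, but its exponent diverges as the target error goes to zero. Neither result says how many samples an efficient learner needs.

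We answer this question, measuring hardness by low-degree predictors. For hidden layers of width of order $p\ge d$ the threshold is
\begin{equation}\label{eq:nstar}
n_*:=\min\{p\,d^{3/2},\,d^3\},
\end{equation}
at every fixed depth. Below $n_*$, low-degree predictors do no better than in the GLM. Above $n_*$, a polynomial-time algorithm does better, and for $p\asymp d$ it learns the entire network.

The value of $n_*$ has a simple explanation. With an odd activation, the first non-linear Hermite component of the teacher is cubic. It has $d^3$ coefficients, and it is close to a sum of rank-one tensors, one for each hidden unit of each layer. A unit carries a fraction of order $1/p$ of the signal, and finding a rank-one cubic tensor efficiently costs a further factor $d^{3/2}$, as in tensor PCA. The main difficulty is to show that the composition of layers offers no shortcut. The units of a deep network are not independent, its linear part is learned almost exactly long before $n_*$, and the learner may transform the labels non-linearly. We reveal the linear part and all layers but the first, and estimate every joint cumulant of what remains.

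\paragraph{Notations} We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest entry in absolute value, and $\circ$ for the entrywise product. Scalar functions act entrywise. $Z$ is a standard Gaussian variable and $\kappa(\cdots)$ denotes a joint cumulant. Positive constants $c,C$ may change from line to line and depend only on the parameters $K,\delta$ below. In Section~\ref{sec:lower} and Appendices~\ref{app:diagram} and \ref{app:clt} they may also depend on the depth $L$. The notation $x\lesssim y$ means $|x|\le(e^L\log d)^Cy$, and $x\gtrsim y$ means $y\lesssim x$. The dimension $d$ is always large.

\section{Setting and main results}

\subsection{Learning a deep network in the teacher-student set-up}

Let $p_0=d$, let $p_1,\dots,p_L$ be the hidden widths, and let $p_{L+1}=1$. The teacher has independent weight matrices $W_\ell\in\R^{p_\ell\times p_{\ell-1}}$ with i.i.d.\ $\cN(0,1/p_{\ell-1})$ entries. We also write $W_{L+1}=a^\tp/\sqrt{p_L}$. Its pre-activations and output are
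\[
h^1(x)=W_1x,\qquad h^{\ell+1}(x)=W_{\ell+1}\varphi(h^\ell(x)),\qquad S(x)=h^{L+1}(x).
\]
For i.i.d.\ inputs $X_\mu\sim\cN(0,I_d)$ and $S_\mu:=S(X_\mu)$, the labels are
\[
Y_\mu=f(S_\mu;\mathbf A_\mu)+\sqrt\Delta\,Z_\mu,\qquad \mu=0,1,\dots,n.
\]
The i.i.d.\ variables $\mathbf A_\mu$ allow for a random readout, and the $Z_\mu$ are i.i.d.\ standard Gaussians. Let $\Pout(y\mid s)$ be the density of $Y_\mu$ given $S_\mu=s$, and let $\bar f(s):=\E f(s;\mathbf A_0)$. The learner knows the model but not the weights. It receives $(X_\mu,Y_\mu)_{1\le\mu\le n}$ and the test input $X_0$, and outputs $\hat Y$. Its generalization error is $\E(Y_0-\hat Y)^2$.

Set $\sigma_1=1$ and
\[
\sigma_{\ell+1}^2:=\E\varphi(\sigma_\ell Z)^2,\quad \rho_\ell:=\E\varphi'(\sigma_\ell Z),\quad \tau_\ell:=\E\varphi'''(\sigma_\ell Z),\quad \sigma:=\sigma_{L+1},\quad f_j:=\E\bar f^{(j)}(\sigma Z).
\]
Throughout, the following hypotheses hold for a constant $K\ge1$.
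\begin{description}
\item[A1)] $\varphi$ is odd and smooth, with $\sup|\varphi^{(j)}|\le(Kj)^{Kj}$ for all $j\ge1$.
\item[A2)] Almost surely, $f(\cdot\,;\mathbf A_0)$ is bounded by $K$ and obeys the same derivative bounds. Also $1/K\le\Delta\le K$.
\item[A3)] There is $p\in[d,d^K]$ with $p/K\le p_\ell\le Kp$ for $1\le\ell\le L$.
\item[A4)] All $\sigma_\ell$ are at most $K$, and $|\rho_\ell|,|\tau_\ell|,|f_1|\ge1/K$ for $1\le\ell\le L$.
\end{description}
For example, $\varphi=f=\tanh$ satisfies A1, A2 and A4 with $K$ independent of $L$. Indeed $\sigma_\ell\le1$, and $s\mapsto\E\varphi'''(sZ)=\E[Z\varphi''(sZ)]/s$ is continuous and negative on $[0,1]$. The \emph{proportional regime} is the case $p=d$. Running times count real arithmetic operations. Singular value decompositions and semidefinite programs are needed only to inverse polynomial accuracy.

\subsection{The equivalent generalized linear model}

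Define the kernels $\cK_1(s)=s$ and $\cK_{\ell+1}(s)=\E\varphi(G)\varphi(G')$, where $(G,G')$ is centered Gaussian with variances $\sigma_\ell^2$ and covariance $\cK_\ell(s)$. Hermite expansion gives $\cK_{\ell+1}=\rho_\ell^2\cK_\ell+\tau_\ell^2\cK_\ell^3/6+\cdots$. Each $\cK_\ell$ is therefore an odd power series with non-negative coefficients, and $\cK_\ell(1)=\sigma_\ell^2$. Let $q_j$ be the sum of the coefficients of $\cK_{L+1}$ up to degree $j$. By A4,
\[
0<q_1=\prod_{\ell\le L}\rho_\ell^2<q_3\le\sigma^2 .
\]
For $0\le q\le\sigma^2$ put $\bar f_q(u):=\E\bar f(u+\sqrt{\sigma^2-q}\,Z)$ and
\[
\cE(q):=\Delta+\E f(\sigma Z;\mathbf A_0)^2-\E\bar f_q(\sqrt q\,Z)^2 .
\]
This is the optimal error when the output is $\cN(0,\sigma^2)$ and the learner knows an independent Gaussian summand of it of variance $q$. Since $\E\bar f_q(\sqrt qZ)^2=\sum_jf_j^2q^j/j!$ and $f_1\ne0$, the function $\cE$ is strictly decreasing. The value $\cE(\sigma^2)$ is the irreducible error.

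The GLM of \cite{CKZ,CTB,CTBB} replaces $S_\mu$ by $\sqrt{q_1/d}\,\langle v,X_\mu\rangle+\sqrt{\sigma^2-q_1}\,\xi_\mu$, with standard Gaussian $v$ and $\xi_\mu$. Its Bayes-optimal error \cite{BKMMZ} tends to $\cE(q_1)$ as $n/d\to\infty$. A learner escapes Gaussian equivalence when its error falls below $\cE(q_1)$.

\subsection{Results}

A predictor has \emph{degree at most $D$} if
\begin{equation}\label{eq:degree}
\hat Y=\sum_{I\subset\{1,\dots,n\},\ |I|\le D}g_I\big((Y_\mu)_{\mu\in I};X_0,X_1,\dots,X_n\big)
\end{equation}
for arbitrary square-integrable functions $g_I$. This class contains all polynomials of degree $D$ in the data, also after any transformation of the individual labels. The dependence on the inputs is unrestricted. For instance, ridge regression with any kernel or feature map built from the inputs has degree one.

\begin{theorem}[Gaussian equivalence below $n_*$]\label{thm:lower}
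Fix $L\ge1$ and $\delta\in(0,1]$. There is $c>0$ such that, if $n\le d^{-\delta}n_*$, then
\[
\liminf_{d\to\infty}\ \inf_{\hat Y\text{ of degree at most }d^c}\ \E(Y_0-\hat Y)^2\ \ge\ \cE(q_1).
\]
\end{theorem}

Both the value $\cE(q_1)$ and the threshold $n_*$ are matched by efficient algorithms.

\begin{theorem}[End of the equivalence above $n_*$]\label{thm:upper}
Fix $L\ge1$ and $\delta\in(0,1]$. There are predictors computable in time $d^{C}$ whose generalization error tends to
\[
\text{(i)}\ \ \cE(q_1)\quad\text{if }n/d\to\infty;\qquad\qquad \text{(ii)}\ \ \cE(q_3)<\cE(q_1)\quad\text{if }n\ge d^{\delta}n_* .
\]
\end{theorem}

In the proportional regime much more happens at the threshold. By the \emph{symmetries} of the network we mean permuting the units of a hidden layer, and changing the sign of all weights entering and leaving a hidden unit. They leave $S$ unchanged.

\begin{theorem}[Recovery of all layers above $d^{5/2}$]\label{thm:recovery}
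Let $p=d$ and $\delta\in(0,1]$. There are $c,C>0$, depending only on $K$ and $\delta$, such that the following holds for $L\le c\log d$ and $n\ge d^{5/2+\delta}$. A randomized algorithm running in time $d^C$ outputs a network $\hat S$ with the teacher's architecture and weights $\hat W_\ell$ such that, with probability at least $1-d^{-c}$ and up to symmetries,
\[
|\hat W_\ell-W_\ell|\le d^{-c}|W_\ell|\quad\text{for all }\ell\le L+1,\qquad\E_{x\sim\cN(0,I_d)}\big(\hat S(x)-S(x)\big)^2\le d^{-c}.
\]
\end{theorem}

At fixed depth the predictor $\bar f(\hat S(X_0))$ thus reaches $\cE(\sigma^2)$. With unlimited computation, $n\gg d^2\log d$ samples are enough for this, by least squares over a net of the weights with $e^{O(d^2\log d)}$ points. Hence for $d^{2+\delta}\le n\le d^{5/2-\delta}$ the data determine the whole function, while predictors of degree $d^c$ gain nothing beyond its linear part. For $p\ge d^{3/2}$ the threshold is $d^3$, the sample size at which plain cubic regression starts to work.

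The results have the following limits. Theorem~\ref{thm:lower} is an unconditional statement about the class \eqref{eq:degree}. Its extension to all polynomial-time algorithms is the usual low-degree heuristic \cite{SW} and is not proved here. Theorem~\ref{thm:recovery} gives polynomially small error, not exact recovery, and covers only proportional widths. Oddness of $\varphi$, also assumed in \cite{CTB,CTBB}, matters, since a quadratic component is learnable from order $d^2$ samples \cite{MTMKZ,BCNPS}. We require more smoothness than \cite{CTB,CTBB} do.

\subsection{Related works}

\paragraph{Bayes-optimal learning} The information-theoretic equivalence with the GLM is proved in \cite{CTB} for $L=1$ when $(1+n/d)(n/p+n/d^{3/2}+d^{-1/2})\to0$. It is proved in \cite{CTBB} for all $L$ when $n=o(d^{3/2})$, for the widths considered here. The regime $n\asymp d^2$ is studied in \cite{MTMKZ} for quadratic activations, and by the replica method in \cite{BCNPS} for general activations and depths. A hard phase preceding specialization was identified for boundedly many hidden units in \cite{Aubin}, using message passing.

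\paragraph{Algorithms for neural networks} Tensor methods for one hidden layer go back to \cite{JSA}. Mondelli and Montanari \cite{MM} related the difficulty of that problem to overcomplete tensor decomposition and its barrier at rank $d^{3/2}$. Fully polynomial algorithms for positive sums of ReLUs were obtained recently \cite{DDWZ,Zheng}. For deep networks, the algorithm of \cite{CKM} is exponential in the number of units, and \cite{Tang} treats polynomial networks with active queries. The closest result for random teachers is \cite{DSV}. It reaches error $\varepsilon$ at constant depth with $d^{\mathrm{poly}(1/\varepsilon)}$ samples and time, or $d^{\mathrm{polylog}(1/\varepsilon)}$ for some activations. It allows more general inputs and activations than we do, and does not recover the weights. The idea that derivatives of a deep network expose products of its weight matrices comes from the work on \emph{entangled weights}, see \cite{FFKR}, where the assignment to layers and the final fit are heuristic. For related random networks of depth $\omega(\log d)$ there are statistical query lower bounds \cite{AAK}.

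\paragraph{Low-degree lower bounds} Bounding low-degree estimation by cumulants is the method of Schramm and Wein \cite{SW}. Lemma~\ref{lem:dual} is a version for general channels, in the dual form used in \cite{SoW}. Classes like \eqref{eq:degree} appear for testing problems in \cite{BBHLS,Kun}. Low-degree bounds for tensor decomposition and tensor PCA are in \cite{Wein,KMW}. The order in $1/p$ of each fixed, unconditional cumulant of a deep network is found in \cite{Hanin}, and Lemma~\ref{lem:diagram} is a quantitative relative of the moment bounds for tensor programs \cite{GY}. We need cumulants of growing order, conditioned on the linear part, together with their decay in $d$.

\paragraph{Tensor algorithms} The relaxation in Section~\ref{sec:upper} and the rearrangement used to analyze it follow \cite{BM,HSS}. In Appendix~\ref{app:decomp}, lifting by a ring of tensors is in the spirit of \cite{MW}, and rounding by spectral truncation and Gaussian contraction follows \cite{MSS,SS}.

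\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{The conditional model}

Write $S(x)=F(W_1x)$, where $F:\R^{p_1}\to\R$ is determined by $\vartheta:=(W_2,\dots,W_{L+1})$. For $z\sim\cN(0,I_{p_1})$ let
\[
b:=\E_z\nabla F(z),\qquad R(z):=F(z)-\langle b,z\rangle .
\]
Since $R$ is odd,
\begin{equation}\label{eq:rank3}
\E_zR(z)=0,\qquad \E_z\nabla R(z)=0,\qquad \E_z\nabla^2R(z)=0 .
\end{equation}
Fix a smooth $\chi$ on $[0,\infty)$ with $0\le\chi(r)\le r^{-1/2}$ and $\chi(r)=r^{-1/2}$ for $r\ge q_1/2$. Set
\[
e:=\chi(|b|^2)\,b,\qquad \Pi:=I-ee^\tp,\qquad \cG:=\big\{|b|^2\ge q_1/2,\ \|W_\ell\|\le K+2\text{ for }2\le\ell\le L+1\big\}.
\]
On $\cG$, the vector $e$ is the direction of $b$ and $\Pi$ projects onto $e^\perp$.

We give the learner the $\sigma$-algebra $\cF$ generated by $\vartheta$, $W_1^\tp b$ and $X_0,\dots,X_n$. Put $Q_{\mu\nu}:=\langle X_\mu,X_\nu\rangle/d$ and $t_\mu:=\langle W_1^\tp e,X_\mu\rangle$. On $\cG$ and given $\cF$, for any $I\subset\{0,\dots,n\}$,
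\begin{equation}\label{eq:condlaw}
(W_1X_\mu)_{\mu\in I}\ \overset{\rm law}=\ \Big(t_\mu e+\sum_{\nu\in I}(Q_I^{1/2})_{\mu\nu}\Pi z_\nu\Big)_{\mu\in I},\qquad S_\mu=|b|\,t_\mu+R(W_1X_\mu).
\end{equation}
Here $Q_I$ is the restriction of $Q$ to $I$, and the $z_\nu$ are independent standard Gaussian vectors.

The law of $(Q,t)$ given $\vartheta\in\cG$ does not depend on $\vartheta$. As $n\le d^3$, with probability tending to one it satisfies
\begin{equation}\label{eq:typical}
|Q_{\mu\nu}-\mathbf 1_{\mu=\nu}|\le d^{-1/2}\log d,\qquad|t_\mu|\le\log d\qquad\text{for all }\mu,\nu .
\end{equation}
We fix such a pair $(Q,t)$. Cumulants of functions of the $S_\mu$ are taken given $\cF$, so they are functions of $\vartheta$. Their norms $\|\cdot\|_{L^q(\cG)}$ refer to the integral over $\vartheta\in\cG$.

\subsection{Lemmata}

The first lemma, proved in Appendix~\ref{app:clt}, says that the side information alone gives exactly the error of the GLM.

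\begin{lemma}[Value of the side information]\label{lem:clt}
$\mathbb P(\cG)\to1$ and $\E\Var(Y_0\mid\cF)\to\cE(q_1)$.
\end{lemma}

The second bounds what the labels can add.

\begin{lemma}[Degree and cumulants]\label{lem:dual}
For $I\subset\{1,\dots,n\}$ and $y\in\R^I$ let $\kappa_I(y):=\kappa\big(\bar f(S_0),(\Pout(y_\mu\mid S_\mu))_{\mu\in I}\big)$, and let $\underline P(y):=\inf_s\Pout(y\mid s)$. Every predictor of degree at most $D$ satisfies
\[
\E[(Y_0-\hat Y)^2\mid\cF]\ge\Var(Y_0\mid\cF)-\sum_{1\le|I|\le D}\int\kappa_I(y)^2\prod_{\mu\in I}\frac{dy_\mu}{\underline P(y_\mu)} .
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\cF$. Let $\tilde Y=Y_0-\E Y_0$ and
\[
U:=\sum_{1\le|I|\le D}\frac{\kappa_I((Y_\mu)_{\mu\in I})}{\prod_{\mu\in I}\Pout(Y_\mu\mid S_\mu)} .
\]
A cumulant of order at least two vanishes when one argument is constant. Hence $\int\kappa_I(y)\,dy_\mu=0$ for $\mu\in I$. Given the weights, the labels are independent, and the term $I$ of $U$ has mean zero in each of its labels. The terms are therefore orthogonal, and $\E U^2$ is at most the sum in the statement.

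Let $g$ depend on the labels in a set $J$ with $|J|\le D$. Only the terms $I\subset J$ contribute to $\E[Ug]$, and the moment-cumulant relation gives
\[
\E[Ug]=\int g(y)\sum_{\emptyset\ne I\subset J}\kappa_I(y)\,\E\prod_{\mu\in J\setminus I}\Pout(y_\mu\mid S_\mu)\,dy=\int g(y)\Cov\Big(\bar f(S_0),\prod_{\mu\in J}\Pout(y_\mu\mid S_\mu)\Big)dy=\E[\tilde Yg].
\]
By linearity this holds for $g=\hat Y-\E Y_0$. Then $\E(\tilde Y-g)^2=\E\tilde Y^2-2\E[Ug]+\E g^2\ge\E\tilde Y^2-\E U^2$.
\end{proof}

We compute cumulants with the Gaussian case of the forest formula of Brydges and Kennedy \cite{BK} and Abdesselam and Rivasseau \cite{AR}.

\begin{lemma}[Tree formula]\label{lem:tree}
Let $z$ be a standard Gaussian vector, and let $G_1,\dots,G_k$ be smooth with polynomially bounded derivatives. Then
\[
\kappa(G_1(z),\dots,G_k(z))=\sum_{\cT}\int_{[0,1]^{\cT}}du\ \E\Big[\prod_{\{i,j\}\in\cT}\langle\nabla_{z^i},\nabla_{z^j}\rangle\prod_{i\le k}G_i(z^i)\Big].
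\]
The sum is over the $k^{k-2}$ trees on $\{1,\dots,k\}$. The $z^i$ are jointly Gaussian standard vectors, and $\E z^i(z^j)^\tp$ is the identity times the minimum of $u$ on the path from $i$ to $j$.
\end{lemma}

The resulting terms have the following form. Let $z_1,z_2,\dots$ be standard Gaussian vectors in $\R^{p_1}$, independent of each other and of $\vartheta$, and let $\Lambda\ge1$.
\begin{itemize}
\item A \emph{probe} is a vector $c_0\sqrt p\,e+\Pi\sum_{i\ge1}c_iz_i$, where the $c_i$ are deterministic, $|c_0|\le\Lambda$ and $\sum_{i\ge1}c_i^2\le\Lambda^2$.
\item An \emph{atom} is a probe, the vector $a$, the vector $\sqrt p\,b$, or a vector $\varphi^{(j)}(h^\ell)$ with $j\ge1$ and $\ell\le L$, where $h^\ell$ is computed by feeding a probe in place of $h^1$. Each atom is indexed by the units of one hidden layer.
\item A \emph{diagram} is a finite tree. Each node is assigned a hidden layer and a list of atoms of that layer. Each edge either joins layers $\ell-1$ and $\ell$ and carries $W_\ell$, or joins two nodes of layer one and carries $\Pi$.
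\end{itemize}
The \emph{value} of a diagram is the sum, over all ways of assigning to each node a unit of its layer, of the product of the corresponding entries of all atoms and matrices. Its \emph{size} is the number of edges and atoms, with $\varphi^{(j)}$ counted $j$ times.

\begin{lemma}[Diagrams]\label{lem:diagram}
For $q\ge2$, the value of a diagram of size $\varsigma\ge1$ has $L^q$ norm at most $p\,(q\varsigma\Lambda\log d)^{C\varsigma}$.
\end{lemma}

A single factor $p$ appears, however often the same weights are reused. The proof is in Appendix~\ref{app:diagram}.

\subsection{Cumulants of the network outputs}

For a multi-index $\alpha$ on $\{0,\dots,n\}$, let $\kappa_\alpha$ be the joint cumulant of the variables $S_\mu$, each repeated $\alpha_\mu$ times. Put
\[
\omega:=d^{\delta/4}n_*^{-1/2},\qquad\text{so that}\qquad d^{-3/2}\le\omega\le1,\qquad n\omega^2\le d^{-\delta/2}.
\]

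\begin{proposition}\label{prop:cumulant}
Let $\alpha$ have support $I$ with $|I|\ge2$ and order $k=|\alpha|\le d^{1/3}$. Let $n_1$ be the number of $\mu$ with $\alpha_\mu=1$, and $n_2=|I|-n_1$. For $q\ge2$,
\begin{equation}\label{eq:cumulant}
\|\kappa_\alpha\|_{L^q(\cG)}\le(qk\log d)^{Ck}\,p^{1-k/2}\,d^{-(3n_1+n_2)/4}\le\omega^{|I|-1}\big((qk\log d)^Cd^{-\delta/16}\big)^k .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Interpolation.} Call $\mu$ simple if $\alpha_\mu=1$. For $s\in[0,1]$ let $\Gamma(s)=(1-s)I+sQ_I^{1/2}$ and
\[
h_\mu(s):=t_\mu(s)\,e+\sum_{\nu\in I}\Gamma_{\mu\nu}(s)\Pi z_\nu,\qquad t_\mu(s):=\begin{cases}st_\mu+(1-s)\xi_\mu&\mu\text{ simple},\\ t_\mu&\text{otherwise},\end{cases}
\]
with independent standard Gaussians $\xi_\mu$. Take the joint cumulant over $z$ of the $R(h_\mu(s))$, with multiplicities $\alpha_\mu$, and let $\Psi(s)$ be its average over $\xi$. By \eqref{eq:condlaw}, $\Psi(1)=\kappa_\alpha$.

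\emph{Order of vanishing at $s=0$.} Each $\xi_\mu$ enters only one argument of the cumulant, so by multilinearity it can be averaged inside that argument. Thus $\Psi$ is a smooth function of the matrix $\Sigma=\Gamma(s)^2$ and of the means $m_\mu$ and variances $v_\mu$ of the simple $t_\mu(s)$. Expand this function at $\Sigma=I$, $m_\mu=0$, $v_\mu=1$. Say that $\Sigma_{\mu\nu}$, for $\mu\ne\nu$, touches $\mu$ and $\nu$ once each, that $m_\mu$ touches $\mu$ once, and that $\Sigma_{\mu\mu}-1$ and $v_\mu-1$ touch $\mu$ twice. The coefficient of a monomial vanishes in two cases.
\begin{itemize}
\item Some $\mu$ is not touched. The coefficient can then be computed with $h_\mu$ independent of the other vectors, and the cumulant is zero.
\item Some simple $\mu$ is touched $j\le2$ times. Write the cumulant as a combination of products of moments. Each product contains $R(h_\mu)$ exactly once, and by Gaussian integration by parts each touch differentiates it once. At the base point $h_\mu$ is a standard Gaussian vector in $\R^{p_1}$, independent of the others. So every term is linear in $\E_z\nabla^jR(z)$, which is zero by \eqref{eq:rank3}.
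\end{itemize}
Each variable is $O(s)$ and accounts for at most two touches. Hence $\Psi(s)=O(s^M)$ as $s\to0$, where $M=\lceil(3n_1+n_2)/2\rceil\le2k$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|\kappa_\alpha\|_{L^q(\cG)}\le\sup_{s\in[0,1]}\|\Psi^{(M)}(s)\|_{L^q(\cG)} .
\end{equation}

\emph{Size of the derivatives.} Let $\mu(1),\dots,\mu(k)$ list $I$ with multiplicities. By Lemma~\ref{lem:tree},
\[
\Psi(s)=\sum_\cT\int du\prod_{\{i,j\}\in\cT}\Sigma_{\mu(i)\mu(j)}(s)\ \E_{z,\xi}V_\cT(s),\qquad V_\cT(s):=\prod_{\{i,j\}\in\cT}\langle\nabla_{y^i},\Pi\nabla_{y^j}\rangle\prod_{i\le k}R(y^i)\Big|_{y^i=y^i(s)},
\]
where $y^i(s)$ is $h_{\mu(i)}(s)$ built from the $i$-th copy of $z$. By \eqref{eq:typical}, $\|Q_I^{1/2}-I\|\le kd^{-1/2}\log d\le1$. The entries of $\Sigma(s)$ are thus at most $4$, and each $s$-derivative of one costs a factor $Ckd^{-1/2}\log d$. The vector $y^i(s)$ is affine in $s$. Since $p\ge d$, given $\xi$ both $y^i(s)$ and $\sqrt d\,\partial_sy^i$ are probes with $\Lambda=2k\log d+\max_\mu|\xi_\mu|$.

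Up to bounded coefficients, $\sqrt p\,\langle\nabla R(y),y_1\rangle$ is a sum of two diagrams. One is a path through the $L$ layers carrying the $\varphi'(h^\ell)$, with $y_1$ at one end and $a$ at the other. The other is a single node carrying $\sqrt p\,b$ and $y_1$. Differentiating an atom $\varphi^{(j)}(h^\ell)$ in a direction $y_2$ raises $j$ by one and attaches a path through the lower layers that ends in $y_2$. By induction, $\sqrt p\,\nabla^jR(y)[y_1,\dots,y_j]$ is a combination, with bounded coefficients, of at most $(Cj)^j$ diagrams of size at most $Cj$. In each of them every direction occurs once, at a node of layer one.

Contracting two directions through $\Pi$ joins the corresponding nodes by an edge. Because $\cT$ is a tree, performing all contractions again produces a tree. So for $j\le2k$, the quantity $p^{k/2}d^{j/2}\partial_s^jV_\cT$ is a combination of diagrams of size at most $Ck$, whose coefficients have absolute sum at most $(Ck)^{Ck}$. Apply Lemma~\ref{lem:diagram}, average over $\xi$ using $\E_\xi\Lambda^{Ck}\le(k\log d)^{C'k}$, and sum over trees and over the terms of the Leibniz rule. This bounds \eqref{eq:taylor} by $(qk\log d)^{Ck}p^{1-k/2}d^{-M/2}$, which proves the first inequality.

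For the second, let $r=k-n_1-2n_2\ge0$. As $p\ge d$,
\[
p^{1-k/2}d^{-(3n_1+n_2)/4}\le p\,(pd^{3/2})^{-|I|/2}d^{-r/2}=d^{-3/2}(pd^{3/2})^{-(|I|-2)/2}d^{-r/2}\le n_*^{-(|I|-1)/2}d^{-r/2}.
\]
Finally $k\le4(|I|-1)+r$, so $d^{-r/2}\le d^{-\delta k/16}d^{\delta(|I|-1)/4}$.
\end{proof}

Every additional sample thus costs a factor $\omega$. The same is true after non-linear transformations.

\begin{proposition}\label{prop:nonlinear}
For every $C_0$ there is $c>0$ with the following property. Let $|I|=N+1$ with $1\le N\le d^c$, and let the functions $\psi_\mu$ satisfy $|\psi_\mu|\le1$ and $|\psi_\mu^{(j)}|\le(C_0j)^{C_0j}$ for $j\ge1$. Then
\[
\big\|\kappa\big((\psi_\mu(S_\mu))_{\mu\in I}\big)\big\|_{L^2(\cG)}\le C(3\omega)^N .
\]
\end{proposition}

\begin{proof}
\emph{Reduction to polynomials.} Let $J=\lceil5(N+1)\log d\rceil$ and $\Omega=J^{C_1}$, with $C_1$ large in terms of $C_0$. We use two classical facts \cite{Ach}. A bounded function $\psi$ is within $2\Omega^{-J}\sup|\psi^{(J)}|$, uniformly on $\R$, of an entire function $\tilde\psi$ of exponential type $\Omega$. Such a function satisfies Bernstein's inequality $\sup|\tilde\psi^{(j)}|\le\Omega^j\sup|\tilde\psi|$. So we have $\tilde\psi_\mu$ with $|\psi_\mu-\tilde\psi_\mu|\le e^{-J}$ and $|\tilde\psi_\mu^{(j)}|\le2\Omega^j$.

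On $\cG$ the function $F$ is odd and $C$-Lipschitz. By \eqref{eq:condlaw} and \eqref{eq:typical}, given $\cF$ the variable $S_\mu$ is sub-Gaussian with constant $C$ around a mean of size at most $C\log d$. For $T=\lceil CN\Omega^2\rceil$, the conditional $L^{N+1}$ norm of $e^{2\Omega|S_\mu|}$ is therefore at most $2^{T/2}$, and that of $(\Omega|S_\mu|)^i/i!$ is at most $2^{T/2-i}$. Let $P_\mu$ be the Taylor polynomial of $\tilde\psi_\mu$ at $0$ of degree $T$. For $j\le T$ we have $|P_\mu^{(j)}(x)-\tilde\psi_\mu^{(j)}(x)|\le2\Omega^j(\Omega|x|)^{T+1-j}/(T+1-j)!$. Hence, given $\cF$,
\begin{equation}\label{eq:poly}
\|\psi_\mu(S_\mu)-P_\mu(S_\mu)\|_{L^{N+1}}\le2e^{-J},\qquad|\E P_\mu^{(j)}(S_\mu)|\le3(2\Omega)^j\quad(j\ge0).
\end{equation}
A cumulant of $N+1$ variables is at most $(N+1)^{N+1}$ times the product of their $L^{N+1}$ norms. By multilinearity, replacing all $\psi_\mu$ by $P_\mu$ changes it by at most $d^{-3N/2}\le\omega^N$.

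\emph{Connected expansion.} We use the formula of Leonov and Shiryaev \cite{LS} in the form
\begin{equation}\label{eq:LS}
\kappa\big((P_\mu(S_\mu))_{\mu\in I}\big)=\sum_{r\ge1}\frac1{r!}\sum_{\alpha^1,\dots,\alpha^r}\ \prod_{i\le r}\frac{\kappa_{\alpha^i}}{\alpha^i!}\ \prod_{\mu\in I}\E P_\mu^{(\alpha^1_\mu+\dots+\alpha^r_\mu)}(S_\mu).
\end{equation}
The inner sum is over multi-indices whose supports have at least two elements and form a connected hypergraph with vertex set $I$. To see this, note that as formal power series
\[
\E\, e^{\sum_\mu\lambda_\mu S_\mu}=\prod_\mu\E e^{\lambda_\mu S_\mu}\cdot\exp\Big(\sum_{|{\rm supp}\,\alpha|\ge2}\frac{\kappa_\alpha\lambda^\alpha}{\alpha!}\Big).
\]
Expanding the last factor and grouping by connected components gives the moment-cumulant relation for the variables $e^{\lambda_\mu S_\mu}$. This proves \eqref{eq:LS} for $P_\mu(x)=e^{\lambda_\mu x}$, and comparing coefficients proves it for polynomials.

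Non-zero terms of \eqref{eq:LS} have $r\le\sum_i|\alpha^i|\le(N+1)T\le(N\log d)^{C_2}$, with $C_2$ depending on $C_0$. Connectedness forces $\sum_i(|{\rm supp}\,\alpha^i|-1)\ge N$. Use H\"older's inequality, \eqref{eq:cumulant} with $q=2(N+1)T$, and \eqref{eq:poly}. If $c$ is small, then $2\Omega(qk\log d)^Cd^{-\delta/16}\le1/(N+1)$ for every order $k$ that occurs. The $L^2(\cG)$ norm of \eqref{eq:LS} is then at most
\[
3^{N+1}\omega^N\sum_{r\ge1}\frac1{r!}\Big(\sum_{\alpha\in\mathbb N^I}\frac{(N+1)^{-|\alpha|}}{\alpha!}\Big)^r\le3^{N+1}\omega^N\exp(\exp1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $w(y):=Ce^{C|y|-y^2/(2\Delta)}$. By A2, Fa\`a di Bruno's formula and the bound $(1+|y|)^j\le j!\,e^{1+|y|}$, the functions $s\mapsto\Pout(y\mid s)/w(y)$ satisfy the hypothesis of Proposition~\ref{prop:nonlinear}, uniformly in $y$. So does $\bar f/K$. Boundedness of $f$ also gives $\underline P(y)\ge C^{-1}e^{-C|y|-y^2/(2\Delta)}$, whence $\int w^2/\underline P\le C$. For $D=\lfloor d^c\rfloor$ and any $(Q,t)$ satisfying \eqref{eq:typical}, we obtain
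\[
\E_\vartheta\Big[\mathbf 1_\cG\sum_{1\le|I|\le D}\int\kappa_I(y)^2\prod_{\mu\in I}\frac{dy_\mu}{\underline P(y_\mu)}\Big]\le\sum_{N=1}^D(Cn\omega^2)^N\le Cd^{-\delta/2}.
\]
Integrate Lemma~\ref{lem:dual} over the event that $\cG$ and \eqref{eq:typical} hold. This event is in $\cF$ and its probability tends to one. Since $\Var(Y_0\mid\cF)\le K^2+\Delta$, we get $\E(Y_0-\hat Y)^2\ge\E\Var(Y_0\mid\cF)-o(1)$, uniformly over predictors of degree at most $D$. Lemma~\ref{lem:clt} completes the proof.\qed

\section{Hermite tensors of a deep network}\label{sec:hermite}

This section does not use Section~\ref{sec:lower}, and $L$ may grow with $d$. For a function $g$ of $x\sim\cN(0,I_d)$, let $\He_k(x)$ be the Hermite tensor of order $k$ and put
\[
T_k(g):=\E_x[g(x)\He_k(x)]=\E_x\nabla^kg(x),\qquad g_{[k]}:=\langle T_k(g),\He_k\rangle/k! .
\]
Then $g=\sum_kg_{[k]}$ is an orthogonal decomposition and $|T_k(g)|^2=k!\,\E_xg_{[k]}^2$. The Ornstein--Uhlenbeck operator is $\sO_tg(x):=\E_{x'}g(tx+\sqrt{1-t^2}x')=\sum_kt^kg_{[k]}(x)$. For a vector $v$ and a symmetric $3$-tensor $\sA$, let $\sym(v,\sA)$ be the sum of the ten tensors obtained by placing $v$ in two of five positions and $\sA$ in the other three.

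Let $\cI_\ell$ be the set of units in layer $\ell$, with $\cI_{L+1}=\{o\}$, and let $h_j$ be the pre-activation of unit $j$. For $j\in\cI_1$ let $v_j$ be row $j$ of $W_1$, and $\sA_j=0$, $\sB_j=0$. For $j\in\cI_{\ell+1}$, with $\gamma_\ell:=\E\varphi^{(5)}(\sigma_\ell Z)$, define
\begin{equation}\label{eq:recursion}
(v_j,\sA_j,\sB_j):=\sum_{k\in\cI_\ell}(W_{\ell+1})_{jk}\Big(\rho_\ell v_k,\ \ \rho_\ell\sA_k+\tau_\ell v_k^{\otimes3},\ \ \rho_\ell\sB_k+\tau_\ell\sym(v_k,\sA_k)+\gamma_\ell v_k^{\otimes5}\Big).
\end{equation}

\begin{proposition}\label{prop:hermite}
Up to errors whose Euclidean norm is $\lesssim d^{-1/96}$ in $L^2$, we have $T_1(S)=v_o$, $T_3(S)=\sA_o$, and
\[
T_1(\bar f(S))=f_1v_o,\qquad T_3(\bar f(S))=f_1\sA_o+f_3v_o^{\otimes3},\qquad T_5(\bar f(S))=f_1\sB_o+f_3\sym(v_o,\sA_o)+f_5v_o^{\otimes5}.
\]
\end{proposition}

We first record the convergence of the empirical kernel, which is standard \cite{DFS}. If the second derivatives of $\Xi$ are $O(1+|y|)$, Gaussian interpolation gives, in fixed dimension,
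\begin{equation}\label{eq:compare}
|\E_{\cN(0,\Sigma)}\Xi-\E_{\cN(0,\Sigma')}\Xi|\le C(1+\|\Sigma\|+\|\Sigma'\|)^{1/2}\|\Sigma-\Sigma'\| .
\end{equation}

\begin{lemma}[Kernel]\label{lem:kernel}
Let $\Sigma_\ell(x,x')$ be the covariance of the Gaussian process $h_j$, $j\in\cI_\ell$, given $W_1,\dots,W_{\ell-1}$. If $x,x'$ are jointly Gaussian standard vectors with $\E x'x^\tp=sI$ and $s\in[0,1]$, then $\|\Sigma_\ell(x,x')-\cK_\ell(s)\|_{L^2}\lesssim d^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\epsilon_\ell$ be the supremum over $s$ of this norm, so $\epsilon_1\le Cd^{-1/2}$. Given the inputs and the earlier layers, $\Sigma_{\ell+1}(x,x')$ is an average of $p_\ell$ i.i.d.\ terms $\varphi(G)\varphi(G')$, where $(G,G')$ has some covariance matrix $\Sigma$. Let $\Sigma_*$ be the matrix with diagonal $\sigma_\ell^2$ and off-diagonal $\cK_\ell(s)$. The mean of a term is within $C\|\Sigma-\Sigma_*\|$ of $\cK_{\ell+1}(s)$. This follows from \eqref{eq:compare} if $\|\Sigma-\Sigma_*\|\le1$, and from $|\varphi(y)|\le C|y|$ otherwise. The variance of a term is at most $C\|\Sigma\|^2$. Hence $\epsilon_{\ell+1}\le C\epsilon_\ell+Cd^{-1/2}$.
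\end{proof}

A Gaussian sum $\sum_k(W_{\ell+1})_{jk}y_k$, with tensors $y_k$ independent of $W_{\ell+1}$, has $L^q$ norm at most $C\sqrt q\max_k\|y_k\|_{L^q}$. By induction, $h_j(x)$, $v_j$ and $\sA_j$ have $L^q$ norms $\lesssim1$ for each fixed $q$. So do $T_k(h_j)$ and, by hypercontractivity, $(h_j)_{[k]}(x)$, for $k\le5$.

\begin{lemma}[Chain rule]\label{lem:chain}
Let $j\in\cI_\ell$, $h=h_j$ and $T_k=T_k(h)$. Let $\psi\in\{\varphi,\bar f\}$ and $\psi_r=\E\psi^{(r)}(\sigma_\ell Z)$. Up to errors $\lesssim d^{-1/24}$ in $L^2$,
\[
T_1(\psi(h))=\psi_1T_1,\qquad T_3(\psi(h))=\psi_1T_3+\psi_3T_1^{\otimes3},\qquad T_5(\psi(h))=\psi_1T_5+\psi_3\sym(T_1,T_3)+\psi_5T_1^{\otimes5}.
\]
\end{lemma}

\begin{proof}
Let $t=d^{-1/24}$, $\eta^2=\sigma_\ell^2-\cK_\ell(t^2)$ and $\tilde\psi(y)=\E\psi(y+\eta Z)$. Given $x$, draw $x',x''$ independently from $\cN(tx,(1-t^2)I)$. Then
\[
\E\big(\sO_t[\psi(h)]-\tilde\psi(\sO_th)\big)^2=\E\,\Xi\big(\sO_th(x),h(x'),h(x'')\big),\qquad\Xi(y_0,y_1,y_2):=\prod_{i=1,2}\big(\psi(y_i)-\tilde\psi(y_0)\big).
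\]
Given the three inputs and the earlier layers, the arguments of $\Xi$ are centered and jointly Gaussian. Their covariances are conditional expectations of $\Sigma_\ell$ at pairs of inputs with correlation $1$ or $t^2$. By Lemma~\ref{lem:kernel}, they are within $\lesssim d^{-1/2}$ in $L^2$ of the covariances of $(G,G+\eta Z',G+\eta Z'')$, where $G\sim\cN(0,\cK_\ell(t^2))$ and the standard Gaussians $Z',Z''$ are independent. For this triple $\E\Xi=0$. So \eqref{eq:compare} gives
\[
\|\sO_t[\psi(h)]-\tilde\psi(\sO_th)\|_{L^2}\lesssim d^{-1/4}=t^6 .
\]
As $h$ is odd, $\sO_th=th_{[1]}+t^3h_{[3]}+t^5h_{[5]}$ up to $\lesssim t^7$ in $L^2$. Substitute this in the Lipschitz function $\tilde\psi$, and expand $\tilde\psi$ at $0$ to order five. We obtain $\sO_t[\psi(h)]=\sum_{i\le5}t^i\pi_i$ up to $\lesssim t^6$ in $L^2$, where $\pi_i$ is a polynomial in $x$ of degree at most $i$ with $\|\pi_i\|_{L^2}\lesssim1$. Apply $T_k$ and divide by $t^k$. The terms $i<k$ vanish, so $T_k(\psi(h))=\nabla^k\pi_k$ up to $\lesssim t$. Since $\tilde\psi^{(r)}(0)=\psi_r+O(t^2)$, up to $\lesssim t^2$ we have
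\[
\pi_1=\psi_1h_{[1]},\qquad\pi_3=\psi_1h_{[3]}+\tfrac16\psi_3h_{[1]}^3,\qquad\pi_5=\psi_1h_{[5]}+\tfrac12\psi_3h_{[1]}^2h_{[3]}+\tfrac1{120}\psi_5h_{[1]}^5 .
\]
The Leibniz rule gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hermite}]
Let $\epsilon_1(\ell),\epsilon_3(\ell),\epsilon_5(\ell)$ be the $L^2$ distances of $T_1(h_j),T_3(h_j),T_5(h_j)$ from $v_j,\sA_j,\sB_j$, for $j\in\cI_\ell$. They vanish for $\ell=1$. For $j\in\cI_{\ell+1}$ we have $T_r(h_j)=\sum_k(W_{\ell+1})_{jk}T_r(\varphi(h_k))$. Compare this with \eqref{eq:recursion} using Lemma~\ref{lem:chain}. Errors in products are bounded by $\|XY\|_{L^2}\le\|X\|_{L^2}^{1/2}\|X\|_{L^6}^{1/2}\|Y\|_{L^6}$. This gives
\[
\epsilon_r(\ell+1)\le C\epsilon_r(\ell)+(e^L\log d)^C\Big(d^{-1/24}+\sum_{r'<r}\epsilon_{r'}(\ell)^{1/2}\Big),\qquad r,r'\in\{1,3,5\}.
\]
Solving in turn, $\epsilon_1\lesssim d^{-1/24}$, $\epsilon_3\lesssim d^{-1/48}$ and $\epsilon_5\lesssim d^{-1/96}$. One more application of Lemma~\ref{lem:chain}, with $j=o$ and $\psi=\bar f$, finishes the proof.
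\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Discarding samples, we may assume $n\le d^4$. Let $\hat T_k:=n^{-1}\sum_{\mu=1}^nY_\mu\He_k(X_\mu)$. Given the teacher, its mean is $T_k(\bar f(S))$, and by A2
\begin{equation}\label{eq:variance}
\Var\langle T,\hat T_k\rangle\le C|T|^2/n\qquad\text{for every tensor }T\text{ of order }k\le5 .
\end{equation}
The empirical tensor $\hat T_3$ is accurate only for $n\gg d^3$. We denoise it by a convex projection. View $3$-tensors as $d\times d^2$ matrices. Let $\cC$ be the set of $T$ for which there are matrices $H$ and $H'$ with
\[
\begin{pmatrix}H&T\\T^\tp&H'\end{pmatrix}\succeq0,\qquad\Tr H\le1,\qquad\Tr H'\le1,\qquad H'\text{ symmetric in all four of its indices}.
\]
The set $\cC$ is convex, compact and symmetric. It contains $u^{\otimes3}$ for every unit vector $u$, as one sees by taking $H=uu^\tp$ and $H'=u^{\otimes4}$. Euclidean projection onto it is a semidefinite program of polynomial size.

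\begin{lemma}\label{lem:width}
Let $E=\hat T_3-T_3(\bar f(S))$ and $d^2\le n\le d^4$. Given the teacher, $\E\sup_{T\in\cC}\langle E,T\rangle^2\lesssim d^{3/2}/n$.
\end{lemma}

\begin{proof}
We use two bounds from \cite{Tropp} for independent random matrices $M_\mu$ of size $d^{O(1)}$. If they are positive semidefinite, then $\E\|\sum M_\mu\|\lesssim\|\sum\E M_\mu\|+\E\max\|M_\mu\|$. If they are centered, then
\[
\E\Big\|\sum M_\mu\Big\|^2\lesssim\Big\|\sum\E M_\mu M_\mu^\tp\Big\|+\Big\|\sum\E M_\mu^\tp M_\mu\Big\|+\E\max\|M_\mu\|^2 .
\]
Write $E=n^{-1}\sum_\mu\xi^\mu$, with i.i.d.\ centered symmetric tensors $\xi^\mu$. By \eqref{eq:variance}, $\|\E\xi^\tp\xi\|\le Cd$ and $\|\E\xi\xi^\tp\|\le Cd^2$. Gaussian tails give $\E\max_\mu|\xi^\mu|^2\lesssim d^3$. In particular $\E\|E\|\lesssim d/\sqrt n$.

For $T\in\cC$, positivity and the Cauchy--Schwarz inequality give $\langle E,T\rangle^2\le\langle E^\tp E,H'\rangle$. Let $\Phi(\xi,\xi')=\sum_{i\le d}\xi_i\otimes\xi'_i$, where $\xi_i$ is the $i$-th $d\times d$ slice of $\xi$ and $\otimes$ is the Kronecker product. The matrix $\Phi(\xi,\xi')$ is a rearrangement of $\xi^\tp\xi'$, and the symmetry of $H'$ gives $\langle\xi^\tp\xi',H'\rangle=\langle\Phi(\xi,\xi'),H'\rangle$. Therefore
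\[
\langle E,T\rangle^2\le\frac1{n^2}\Big\|\sum_\mu(\xi^\mu)^\tp\xi^\mu\Big\|+\frac1{n^2}\Big\|\sum_{\mu\ne\nu}\Phi(\xi^\mu,\xi^\nu)\Big\| .
\]
The first term has mean $\lesssim d/n+d^3/n^2\lesssim d/n$. By decoupling \cite[Section 6.1]{Ver}, the second has mean at most $4\E\|\Phi(E,E')\|$, where $E'$ is an independent copy of $E$.

Condition on $E'$. The matrix $\Phi(\xi,E')$ is symmetric, with norm at most $|\xi^\tp E'|\le|\xi|\,\|E'\|$. For a unit vector $w\in\R^{d^2}$, \eqref{eq:variance} gives
\[
\E|\Phi(\xi,E')w|^2=\sum_{j,j'}\E\Big(\sum_{i,k,k'}\xi_{ijk}E'_{ij'k'}w_{kk'}\Big)^2\le Cd\sum_{i,j',k}\Big(\sum_{k'}E'_{ij'k'}w_{kk'}\Big)^2\le Cd\|E'\|^2 .
\]
Hence $\E\|\Phi(E,E')\|\lesssim(\sqrt{d/n}+d^{3/2}/n)\,\E\|E'\|\lesssim d^{3/2}/n$.
\end{proof}

Let $\tilde T$ be the projection of $\hat T_3$ onto $r\cC$, where $r=d^{\delta/4}\sqrt p$, and put
\[
\hat v:=\hat T_1/f_1,\qquad\hat\sA:=(\tilde T-f_3\hat v^{\otimes3})/f_1 .
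\]

\begin{proposition}\label{prop:estimate}
If $n\ge d^\delta n_*/3$, then $|\hat v-v_o|+|\hat\sA-\sA_o|\lesssim d^{-c}$ outside an event of probability $\lesssim d^{-c}$.
\end{proposition}

\begin{proof}
For $\hat v$, use \eqref{eq:variance} and Proposition~\ref{prop:hermite}. For $j\in\cI_\ell$ and $k\in\cI_i$ with $1\le i<\ell$, define
\[
P_{jk}:=\rho_{i+1}\cdots\rho_{\ell-1}(W_\ell\cdots W_{i+1})_{jk},\qquad\beta_k:=P_{ok},
\]
and let $P_{jk}=0$ for all other pairs of units. Write $\tau_{(k)}$ and $\gamma_{(k)}$ for the constants of the layer of unit $k$. Unrolling \eqref{eq:recursion},
\begin{equation}\label{eq:unrolled}
\sA_j=\sum_kP_{jk}\tau_{(k)}v_k^{\otimes3},\qquad\sB_o=\sum_j\beta_j\big(\tau_{(j)}\sym(v_j,\sA_j)+\gamma_{(j)}v_j^{\otimes5}\big).
\end{equation}
Since $\|\beta_k\|_{L^2}\lesssim p^{-1/2}$, the tensor $T^*=f_1\sA_o+f_3v_o^{\otimes3}$ is a combination of cubes of unit vectors whose coefficients have expected absolute sum $\lesssim\sqrt p$. So $T^*\in r\cC$ outside an event of probability $\lesssim d^{-\delta/4}$. In that case, with $\epsilon=|T_3(\bar f(S))-T^*|$, the projection satisfies
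\[
|\tilde T-T^*|^2\le\langle\hat T_3-T^*,\tilde T-T^*\rangle\le\epsilon|\tilde T-T^*|+2r\sup_{T\in\cC}\langle E,T\rangle,\qquad|\tilde T-T^*|\le\epsilon+|E| .
\]
If $n_*=pd^{3/2}$, use the first inequality: by Lemma~\ref{lem:width} its last term has mean $\lesssim d^{-\delta/4}$. If $n_*=d^3$, use the second: by \eqref{eq:variance}, $\E|E|^2\le Cd^{-\delta}$. Proposition~\ref{prop:hermite} bounds $\epsilon$, and Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Set $\hat S_1(x)=\langle\hat v,x\rangle$ and $\hat S_3(x)=\hat S_1(x)+\langle\hat\sA,\He_3(x)\rangle/6$. Take $k=1$ in case (i) and $k=3$ in case (ii), and predict $\bar f_{q_k}(\hat S_k(X_0))$. By \eqref{eq:variance} and Propositions~\ref{prop:hermite} and \ref{prop:estimate}, $\hat S_k(X_0)-S_{[\le k]}(X_0)\to0$ in probability, where $S_{[\le k]}=\sum_{i\le k}S_{[i]}$. As $f$ is bounded and Lipschitz, it suffices to show that $(S(X_0),S_{[\le k]}(X_0))$ converges in law to a centered Gaussian pair with variances $\sigma^2,q_k$ and covariance $q_k$.

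Let $y=\varphi(h^L)/\sqrt{p_L}$. Given $X_0$ and $W_1,\dots,W_L$, the pair is centered Gaussian, and its covariance is the Gram matrix of $y(X_0)$ and $y_{[\le k]}(X_0)$. Lemma~\ref{lem:kernel} gives $\langle\sO_ty,\sO_{t'}y\rangle(X_0)\to\cK_{L+1}(tt')$ in $L^1$ for $t,t'\in[0,1]$. The map $y\mapsto y_{[\le k]}$ is a limit in operator norm of polynomials in $\sO_{1/2}$, by the Weierstrass theorem, and $\sO_{1/2}^i=\sO_{2^{-i}}$. The Gram matrix therefore converges in $L^1$ to the claimed limit.
\end{proof}

\section{Proof of Theorem \ref{thm:recovery}}\label{sec:recovery}

Now $p=d$. Call a quantity \emph{small} if it is at most $d^{-c}$ for some $c=c(K,\delta)>0$. The number of steps below does not depend on $L$. So, by choosing the constant in $L\le c\log d$ last, we may treat any quantity $\lesssim d^{-c}$ as small. All thresholds in the algorithm are fixed powers of $d$ or of $e^L\log d$, and all events that we discard have small probability. Half of the samples are used for $\hat v$ and $\hat\sA$, and the other half for $\hat T_5$.

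The third Hermite tensor will give one direction for each hidden unit. The fifth will give the connections between the units, and with them the layers.

\subsection{Lemmata}

Let $m=\sum_{1\le\ell\le L}p_\ell$ and $s_\ell=|\rho_1\cdots\rho_{\ell-1}|\gtrsim1$. For hidden units $j,k$ put
\[
u_j:=\frac{v_j}{|v_j|},\qquad G_{jk}:=\langle u_j,u_k\rangle,\qquad\lambda_j:=\sqrt d\,\beta_j\tau_{(j)}|v_j|^3,\qquad\Theta_{jk}:=\frac{P_{jk}\tau_{(k)}|v_k|^3}{|v_j|},
\]
and let $U$ be the $m\times d$ matrix with rows $u_j$. With $\lambda'_j=\sqrt d\beta_j\gamma_{(j)}|v_j|^5$, equation \eqref{eq:unrolled} becomes
\begin{equation}\label{eq:normalized}
\sqrt d\,\sA_o=\sum_j\lambda_ju_j^{\otimes3},\qquad\sqrt d\,\sB_o=\sum_{j,k}\lambda_j\Theta_{jk}\sym(u_j,u_k^{\otimes3})+\sum_j\lambda_j'u_j^{\otimes5}.
\end{equation}

With probability at least $1-1/d$, all $\|W_\ell\|\le K+2$, and for $j\in\cI_\ell$ and $1\le i<\ell\le L+1$,
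\[
|v_j|-s_\ell\lesssim d^{-1/2},\qquad P_{jk}\lesssim d^{-1/2},\qquad\Big(\sum_{k\in\cI_i}P_{jk}^2\Big)^{1/2}-\frac{s_\ell}{s_{i+1}}\lesssim d^{-1/2},
\]
the first bound holding also for $\ell=1$. Indeed, if $y$ is independent of $W_\ell$, then $W_\ell^\tp y$ has i.i.d.\ $\cN(0,|y|^2/p_{\ell-1})$ entries given $y$, and one applies Gaussian tail bounds successively along each product. The same fact and a Chernoff bound show that $\#\{j:\sqrt d|\beta_j|\le t\}\lesssim1+td$ for all $t>0$. For $j\ne k$ with $k$ in a layer no higher than that of $j$, the product $\langle v_j,v_k\rangle$ is a centered Gaussian in the weights entering $j$, of variance $\lesssim1/d$. We may therefore assume
\begin{equation}\label{eq:good}
\begin{gathered}
\|U\|,\ \|\Theta\|,\ \lambda_j,\ \lambda'_j\lesssim1,\qquad\Theta_{jk}\lesssim d^{-1/2},\qquad G_{jk}\lesssim d^{-1/2}\ \ (j\ne k),\qquad\#\{j:|\lambda_j|\le t\}\lesssim1+td,\\
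\sum_k\Theta_{jk}^2-r_\ell\lesssim d^{-1/2}\ \ (j\in\cI_\ell),\qquad\text{where }r_\ell:=\sum_{i<\ell}\tau_i^2s_i^4/\rho_i^2 .
\end{gathered}
\end{equation}
In particular the entrywise powers of $G$ satisfy $|G^{\circ2}-I|,|G^{\circ3}-I|\lesssim1$. We often use that applying a matrix $V$ to one index of a tensor multiplies its Euclidean norm by at most $\|V\|$. For a matrix $V$ with rows $y_j$ this gives
\begin{equation}\label{eq:frame}
\sum_{j_1,\dots,j_r}\langle T,y_{j_1}\otimes\dots\otimes y_{j_r}\rangle^2\le\|V\|^{2r}|T|^2,\qquad\Big|\sum_{j_1,\dots,j_r}T_{j_1\dots j_r}y_{j_1}\otimes\dots\otimes y_{j_r}\Big|\le\|V\|^r|T| .
\end{equation}

Let $\beta^\ell=(\beta_k)_{k\in\cI_\ell}$ for $1\le\ell\le L$ and $\beta^0=v_o$. Then $\beta^L=W_{L+1}^\tp$, $\beta^{\ell-1}=\rho_\ell W_\ell^\tp\beta^\ell$ and $|\beta^\ell|\gtrsim1$. The next two lemmas are proved in Appendices~\ref{app:decomp} and \ref{app:stable}.

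\begin{lemma}[Robust decomposition]\label{lem:decomp}
Assume \eqref{eq:good}, and let $T$ be any tensor such that $|T-\sum_j\lambda_ju_j^{\otimes3}|/\sqrt d$ is small. From $T$, a randomized polynomial-time algorithm finds a matrix $\hat U$ with $m$ unit rows such that, with probability at least $1-1/d$, $|\hat U-U|/\sqrt d$ is small up to the order and signs of the rows.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
Outside an event of small probability, the teacher has the following property. Let $\hat S$ be any network whose weights satisfy, for $1\le\ell\le L$,
\[
\|\hat W_\ell\|\le2K+5,\qquad|\hat W_\ell-W_\ell|\le\varepsilon\sqrt d,\qquad|(\hat W_\ell-W_\ell)^\tp\beta^\ell|\le\varepsilon,\qquad|\hat W_{L+1}-W_{L+1}|\le\varepsilon .
\]
Then $\E_x(\hat S-S)^2\lesssim\varepsilon^2+d^{-1/4}$.
\end{lemma}

The third condition is needed, because a rank-one change of $W_\ell$ along $\beta^\ell$ can change $S$ by order one.

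\subsection{The algorithm}

\paragraph{Step 1: directions} By Proposition~\ref{prop:estimate}, Lemma~\ref{lem:decomp} applies to $\sqrt d\,\hat\sA$. In the analysis we label the rows of $\hat U$ by the matching units. The signs are absorbed by a symmetry of the teacher, which preserves \eqref{eq:good}. Project the rows of $\hat U$ onto $\hat v^\perp$. Then truncate the singular values of $\hat U$ at a level $(e^L\log d)^C\ge\|U\|$. The first operation adds at most $\|U\|$ to the error, and the second is a projection onto a convex set containing $U$. Now
\[
|\hat U-U|/\sqrt d\ \text{ and }\ |\hat Uv_o|=|\hat U(v_o-\hat v)|\ \text{ are small},\qquad\|\hat U\|\lesssim1,\qquad|\hat u_j|\le1 .
\]
Set $\hat\lambda_j=\sqrt d\langle\hat\sA,\hat u_j^{\otimes3}\rangle$. By \eqref{eq:good} and \eqref{eq:frame},
\begin{equation}\label{eq:slice}
\text{contracting one index of $\sqrt d\,\sA_o$ or $\sqrt d\,\sB_o$ with a vector $y$ leaves a tensor of norm $\lesssim|y|$.}
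\end{equation}
Replace $\hat\sA$ by $\sA_o$ using \eqref{eq:frame}, and $\hat u_j$ by $u_j$ using \eqref{eq:slice}. What remains is $\sum_k\lambda_kG_{jk}^3$, which differs from $\lambda_j$ by $\lesssim d^{-1/2}$. Thus $|\hat\lambda-\lambda|/\sqrt d$ is small.

\paragraph{Step 2: connections} Put $\hat M_{jj}=0$ and
\[
\hat M_{jk}:=\frac{\sqrt d}{f_1}\big\langle\hat T_5,\hat u_j^{\otimes2}\otimes\hat u_k^{\otimes3}\big\rangle\quad(j\ne k),\qquad M:=\diag(\lambda)\,\Theta .
\]
We claim that $|\hat M-M|/\sqrt d$ is small. As $\hat T_5$ is independent of $\hat U$ given the teacher, \eqref{eq:variance} bounds the mean squared norm of the sampling error by $Cm^2d/n\lesssim\sqrt d$. By \eqref{eq:frame}, the error in Proposition~\ref{prop:hermite} contributes a small multiple of $\sqrt d$. So do the two terms containing $v_o$, because $|\hat Uv_o|$ is small. We may thus replace $\hat T_5/f_1$ by $\sB_o$. Next write
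\[
\hat u_j^{\otimes2}\otimes\hat u_k^{\otimes3}-u_j^{\otimes2}\otimes u_k^{\otimes3}=(\hat u_j^{\otimes2}-u_j^{\otimes2})\otimes\hat u_k^{\otimes3}+u_j^{\otimes2}\otimes(\hat u_k^{\otimes3}-u_k^{\otimes3}).
\]
In each term, apply \eqref{eq:slice} to the difference and \eqref{eq:frame} to the sum over the other index. This shows that replacing $\hat U$ by $U$ changes the matrix by $\lesssim|\hat U-U|$. Finally, by \eqref{eq:normalized},
\begin{align*}
\sqrt d\,\langle\sB_o,u_j^{\otimes2}\otimes u_k^{\otimes3}\rangle={}&\big(G^{\circ2}(M+\diag\lambda')G^{\circ3}\big)_{jk}\\
&+\sum_{i,i'}M_{ii'}\big(6\,G_{ji}G_{ki}\,G_{ji'}G_{ki'}^2+3\,G_{ki}^2\,G_{ji'}^2G_{ki'}\big).
\end{align*}
The matrix on the first line is within $\lesssim1$ of $M+\diag\lambda'$ in Euclidean norm. For $j\ne k$ the second line is $\lesssim1/d$, because $M_{ii'}\lesssim d^{-1/2}$, the absolute sums over $i$ are $\lesssim1$, and those over $i'$ are $\lesssim d^{-1/2}$. Since $M$ has zero diagonal, the claim follows.

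Let $\varepsilon$ be a small upper bound for $(|\hat M-M|+|\hat\lambda-\lambda|)/\sqrt d$, and let $t=\varepsilon^{2/3}$. Define $\hat\Theta_{jk}=\hat M_{jk}/\hat\lambda_j$ if $|\hat\lambda_j|\ge t$, and $\hat\Theta_{jk}=0$ otherwise. By \eqref{eq:good}, the number of rows set to zero is $\lesssim1+td+\varepsilon^2d/t^2$, and every row of $\Theta$ has norm $\lesssim1$. The other rows have total squared error $\lesssim\varepsilon^2d/t^2$. So $|\hat\Theta-\Theta|/\sqrt d$ is small.

\paragraph{Step 3: layers} By A4, the numbers $\sqrt{r_\ell}$ increase with gaps $\gtrsim1$. Assign unit $j$ to the layer $\ell$ for which $\sqrt{r_\ell}$ is closest to the norm of row $j$ of $\hat\Theta$. By \eqref{eq:good}, the number of mistakes is $\lesssim|\hat\Theta-\Theta|^2$. Move as few units as possible so that layer $\ell$ receives exactly $p_\ell$ of them. This at most doubles the number of mistakes. Now relabel the misassigned units so that every label belongs to its assigned layer. The rows of $U$, the entries of $\lambda$, and the rows and columns of $\Theta$ all have norm $\lesssim1$, so the three estimates remain valid. Define
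\[
(\tilde W_1)_{j\cdot}:=\hat u_j\ \ (j\in\cI_1),\qquad(\tilde W_{\ell+1})_{jk}:=\frac{s_{\ell+1}\hat\Theta_{jk}}{\tau_\ell s_\ell^3}\ \ (\ell<L),\qquad\hat\beta^\ell_k:=\frac{\hat\lambda_k}{\sqrt d\,\tau_\ell s_\ell^3}\ \ (\ell\le L),
\]
for $j\in\cI_{\ell+1}$ and $k\in\cI_\ell$ in the last two formulas, and let $\hat\beta^0:=\hat v$. Between adjacent layers $P_{jk}=(W_{\ell+1})_{jk}$. Hence all $|\tilde W_\ell-W_\ell|/\sqrt d$ and $|\hat\beta^\ell-\beta^\ell|$ are small.

\paragraph{Step 4: a rank-one correction} Truncate the singular values of $\tilde W_\ell$ at $K+2$, which does not increase the error. For $1\le\ell\le L$ put
\[
w_\ell:=\frac{\hat\beta^\ell}{|\hat\beta^\ell|},\qquad y_\ell:=\frac{\hat\beta^{\ell-1}}{\rho_\ell|\hat\beta^\ell|},\qquad\hat W_\ell:=(I-w_\ell w_\ell^\tp)\tilde W_\ell+w_\ell y_\ell^\tp,\qquad\hat W_{L+1}:=(\hat\beta^L)^\tp .
\]
Since $\beta^{\ell-1}=\rho_\ell W_\ell^\tp\beta^\ell$, the vector $(\hat W_\ell-W_\ell)^\tp w_\ell=y_\ell-W_\ell^\tp w_\ell$ has small norm. It follows that $\|\hat W_\ell\|\le2K+5$, that $|\hat W_\ell-\tilde W_\ell|\le C$, and that $|(\hat W_\ell-W_\ell)^\tp\beta^\ell|$ is small. Lemma~\ref{lem:stable} applies with a small $\varepsilon$. With probability at least $1-1/d$, $|W_\ell|$ is of order $\sqrt d$ for all $\ell\le L$ and $|W_{L+1}|$ is of order one. This proves Theorem~\ref{thm:recovery}.\qed

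\appendix

\section{Proof of Lemma \ref{lem:diagram}}\label{app:diagram}

Regard all objects as functions of one standard Gaussian vector, formed by the $\sqrt{p_{\ell-1}}W_\ell$ for $\ell\ge2$ and the $z_i$. Let $\partial$ denote the Jacobian in these variables. For a random vector $y$ and a random matrix $M$ put
\[
\sN(y):=\|y\|_\infty+\|\partial y\|,\qquad\sN(M):=\|M\|+\sup_{\|w\|_\infty\le1}\|\partial(Mw)\|,
\]
where $w$ is held constant. Then $\sN$ is subadditive, and for $j\ge1$
\begin{equation}\label{eq:rules}
\sN(y\circ y')\le\sN(y)\sN(y'),\qquad\sN(\varphi(y))\le C\sN(y),\qquad\sN(\varphi^{(j)}(y))\le(Cj)^{Cj}(1+\sN(y)).
\end{equation}
All vectors below are equivariant under permutations of the units of each layer, so their coordinates are identically distributed. For such $y$, for $M\in\{W_\ell,W_\ell^\tp,\Pi\}$ with $2\le\ell\le L$, and for $r\ge\log d$, we claim that
\begin{equation}\label{eq:matrixrule}
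\|\sN(My)\|_{L^r}\le C\sqrt r\,\|\sN(M)\sN(y)\|_{L^r}.
\end{equation}
Indeed, $\|\partial(My)\|$ and $|My|/\sqrt p$ are at most $C\sN(M)\sN(y)$. The coordinates of $My$ have a common mean, whose absolute value is therefore at most $C\E[\sN(M)\sN(y)]$. The Gaussian Poincar\'e inequality $\|X-\E X\|_{L^r}\le C\sqrt r\,\||\partial X|\|_{L^r}$ \cite{Pisier} bounds the fluctuation of each coordinate. Taking the maximum over coordinates costs a factor $(Kp)^{1/r}\le C$.

Next, every atom or matrix $O$ of size $j$ satisfies
\begin{equation}\label{eq:base}
\|\sN(O)\|_{L^r}\le(r\Lambda)^{Cj}\qquad\text{for }r\ge\max\{j,\log d\}.
\end{equation}
This is clear for $a$, and for $W_\ell$ and $W_\ell^\tp$, whose $\sN$ is at most $\|W_\ell\|+K$. The bound with $j=1$ also holds for $\sum_ic_iz_i$. The vector $\sqrt p\,\nabla F(z_1)$ is built from $a$, $z_1$ and the weights by $O(L)$ of the operations in \eqref{eq:rules} and \eqref{eq:matrixrule}, so H\"older's inequality gives the same bound for it. Averaging over $z_1$ gives it for $\sqrt p\,b$. The function $\chi$ is bounded and the map $b\mapsto e$ is Lipschitz, so $\sN(\sqrt p\,e)\le C\sN(\sqrt p\,b)$. Since $|e|\le1$, also $\sN(\Pi)\le1+C\sN(\sqrt p\,e)$. Another $O(L)$ operations now give \eqref{eq:base} for probes, for the pre-activations computed from them, and finally for the atoms $\varphi^{(j)}(h^\ell)$.

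Root the diagram at any node. Its value is the sum of the coordinates of a vector $y$, obtained from the leaves upwards by entrywise products and matrix multiplications. Take $r=q\varsigma\log d$. We show by induction that the vector $y'$ of a part of size $\varsigma'\ge1$ satisfies $\|\sN(y')\|_{L^{r/\varsigma'}}\le(r\Lambda)^{C'\varsigma'}$, for a constant $C'$ larger than the one in \eqref{eq:base}. For atoms this is \eqref{eq:base}. For products it follows from \eqref{eq:rules} and H\"older's inequality, since sizes add. For a matrix multiplication it follows from \eqref{eq:matrixrule}, \eqref{eq:base} and H\"older's inequality, since $r/\varsigma'\ge\log d$. The value is at most $Kp\,\sN(y)$ in absolute value, and $r/\varsigma\ge q$.\qed

\section{Proof of Lemma \ref{lem:clt}}\label{app:clt}

The function $F$ is the network with $W_1$ replaced by the identity of $\R^{p_1}$. At two $s$-correlated inputs its first-layer pre-activations are i.i.d.\ Gaussian pairs with covariance exactly $s$, and $T_1(\varphi(z_j))$ is exactly $\rho_1$ times the $j$-th basis vector. So the proofs of Lemmas~\ref{lem:kernel} and \ref{lem:chain} apply to $F$ for $\ell\ge2$, as does the first-order part of Proposition~\ref{prop:hermite}. This has two consequences.

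First, $b^\tp-\rho_1\cdots\rho_LW_{L+1}\cdots W_2\to0$ in $L^2$. Hence $|b|^2\to q_1$ in probability, and $\mathbb P(\cG)\to1$. Second, the values of $F$ at two independent Gaussian inputs converge jointly to independent $\cN(0,\sigma^2)$ variables. Computing a mean and a variance, we get for each $u\in\R$
\begin{equation}\label{eq:char}
\E_z\exp(\mathrm iuF(z))\to\exp(-\sigma^2u^2/2)\quad\text{in probability}.
\end{equation}

Let $z=\sqrt d\,W_1X_0/|X_0|$, a standard Gaussian vector independent of $\vartheta$ and $X_0$. Averaging first over $a$ gives $\E(S_0-F(z))^2\le C\E(|X_0|/\sqrt d-1)^2\to0$. From now on work on $\cG$. The variable $\xi=\langle e,z\rangle$ is $\cF$-measurable. With a fresh standard Gaussian $\xi'$, the vector $z'=\Pi z+\xi'e$ is standard Gaussian given $\cF$. Two applications of the Poincar\'e inequality, the second using $\E_z\nabla R=0$, give for fixed $\vartheta$
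\[
\E(R(z)-R(z'))^2\le2\,\E_z\langle e,\nabla R(z)\rangle^2\le2\,\E_z|\nabla^2R(z)e|^2 .
\]
Here $z$ may be replaced by $\Pi z_1+\xi'e$, which is a probe given $\xi'$. As in the proof of Proposition~\ref{prop:cumulant}, $p^2|\nabla^2R(z)e|^2$ is then a bounded combination of diagrams of bounded size. By Lemma~\ref{lem:diagram}, the right-hand side has mean $\lesssim1/p$.

Thus both $S_0$ and $F(z)$ equal $|b|\xi+R(z')+o(1)$ in probability, and the two summands are independent given $\vartheta$. Divide \eqref{eq:char} by the characteristic function of $|b|\xi$. The law of $R(z')$ given $\vartheta$, which is also its law given $\cF$, then converges weakly in probability to $\cN(0,\sigma^2-q_1)$. As $\bar f$ is bounded and Lipschitz, $\E[Y_0\mid\cF]-\bar f_{q_1}(\sqrt{q_1}\xi)\to0$ in $L^2$. Also $\E Y_0^2\to\Delta+\E f(\sigma Z;\mathbf A_0)^2$, and the lemma follows.\qed

\section{Proof of Lemma \ref{lem:decomp}}\label{app:decomp}

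For a $3$-tensor $T$, let $\|T\|_{\rm fl}$ be the largest operator norm of its three flattenings. Truncating the singular values of one flattening is a Euclidean projection onto a convex set. It acts as a contraction on one index, so it does not increase the norms of the other flattenings. Let $T^0=\sum_j\lambda_ju_j^{\otimes3}$. By \eqref{eq:frame}, $\|T^0\|_{\rm fl}\lesssim1$. After three truncations we may assume $\|T\|_{\rm fl}\lesssim1$ as well.

\paragraph{Lifting to an orthogonal tensor} Define the $6$-tensor $\mathcal R(T)_{i_1\dots i_6}=\Tr(T_{i_1}\cdots T_{i_6})$, where the $T_i$ are the slices of $T$. Suppose the six factors come from different tensors. Start from any one of them and apply the others in turn around the ring, each as one of its flattenings. This bounds the Euclidean norm of the result by the Euclidean norm of the first tensor times the norms $\|\cdot\|_{\rm fl}$ of the others. Hence $|\mathcal R(T)-\mathcal R(T^0)|\lesssim|T-T^0|$. With cyclic indices,
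\[
\mathcal R(T^0)=\sum_{j_1,\dots,j_6}\ \prod_{r\le6}\lambda_{j_r}G_{j_rj_{r+1}}\ u_{j_1}\otimes\dots\otimes u_{j_6}.
\]
The squared coefficients of the terms whose indices are not all equal sum to $\lesssim\Tr(G^{\circ2})^6-m$. This is $\lesssim1$, because $G^{\circ2}-I$ has zero trace and Euclidean norm $\lesssim1$. By \eqref{eq:frame}, $\mathcal R(T^0)$ is within $\lesssim1$ of $\sum_j\lambda_j^6(u_j\otimes u_j)^{\otimes3}$.

The vectors $u_j\otimes u_j$ have Gram matrix $G^{\circ2}$. By polar decomposition there are orthonormal $e_j\in\R^{d^2}$ with $\sum_j|e_j-u_j\otimes u_j|^2\le|G^{\circ2}-I|^2\lesssim1$. Replacing one factor at a time, we find that $\mathcal R(T)$, viewed as a $3$-tensor on $\R^{d^2}$, is within $\varepsilon_0\sqrt d$ of $\sum_j\lambda_j^6e_j^{\otimes3}$, for a small $\varepsilon_0$.

Apply $s\mapsto\min\{1,s/\sqrt{\varepsilon_0}\}$ to the singular values of the first flattening. This map is $\varepsilon_0^{-1/2}$-Lipschitz in Euclidean norm. By \eqref{eq:good}, only a small fraction of the $\lambda_j^6$ lie below $\sqrt{\varepsilon_0}$. Truncate the other two flattenings at $1$. The result $H$ satisfies, with $\varepsilon=d^{-c}$,
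\[
\|H\|_{\rm fl}\le1,\qquad\Big|H-\sum_je_j^{\otimes3}\Big|\le\varepsilon\sqrt m .
\]

\paragraph{Rounding} View $H$ as a contraction from $\R^{d^2}$ to $\R^{d^2}\otimes\R^{d^2}$. Call $j$ good if contracting the error tensor with $e_j$, in any one of the three indices, leaves norm at most $\sqrt\varepsilon$. All but $3\varepsilon m$ indices are good.

Draw a standard Gaussian $g\in\R^{d^2}$ and compute a top left singular vector $y$ of the matrix $Hg$. Accept $y$, with either sign, if $|Hy-y\otimes y|\le\zeta:=C\sqrt\varepsilon$. Fix a good $j$ and write $g=g_je_j+g'$ with $g'\perp e_j$. The matrix Khintchine inequality \cite{Tropp} and $\|H\|_{\rm fl}\le1$ give $\E\|Hg'\|\le C\sqrt{\log d}$. Since $j$ is good, $\E|(Hg')e_j|^2$ and $\E|(Hg')^\tp e_j|^2$ are at most $\varepsilon$. The variable $g_j$ is independent of $g'$, and exceeds any fixed multiple of $\sqrt{\log d}$ with inverse polynomial probability. So, with probability at least $d^{-C}$,
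\[
Hg/g_j=e_je_j^\tp+B+B',\qquad Be_j=B^\tp e_j=0,\qquad\|B\|\le\tfrac14,\qquad\|B'\|=O(\sqrt\varepsilon).
\]
Then $\pm y=e_j+O(\sqrt\varepsilon)$, and this vector is accepted. After $d^{C+1}$ independent trials this has happened for every good $j$, with probability at least $1-1/d$.

\paragraph{Counting the candidates} An accepted $y$ has $|H^\tp Hy-y|^2\le1-|Hy|^2\le2\zeta$. Two accepted vectors therefore satisfy $|\langle y,y'\rangle-\langle y,y'\rangle^2|\le4\sqrt\zeta$, so their inner product is within $8\sqrt\zeta$ of $0$ or of $1$. Keep a maximal family $y_1,\dots,y_{m'}$ of accepted vectors with pairwise inner products at most $1/2$. Every good $e_j$ is within $O(\zeta^{1/4})$ of one of them, and different $j$ give different ones.

It remains to show that $m'$ is not much larger than $m$. Let $H_r:\R^{d^2}\to(\R^{d^2})^{\otimes r}$ apply $H$ repeatedly, $r-1$ times, to the last factor. As $H$ is a contraction, $|H_r|\le|H|\le(1+\varepsilon)\sqrt m$ and $\langle H_r,y_i^{\otimes(r+1)}\rangle\ge1-r\zeta$. Since $m'$ is polynomial in $d$, for a large constant $r$ the Gram matrix of the $y_i^{\otimes(r+1)}$ has norm at most $1+m'(8\sqrt\zeta)^{r+1}\le1+\varepsilon$. Hence $m'(1-r\zeta)^2\le(1+\varepsilon)^3m$.

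Delete or add arbitrary unit vectors to obtain exactly $m$. After reordering, $\sum_j|y_j-u_j\otimes u_j|^2/d$ is small. Let $\hat u_j$ be a top left singular vector of $y_j$, viewed as a $d\times d$ matrix. It is within $C|y_j-u_j\otimes u_j|$ of $\pm u_j$.\qed

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}

Let $D_\ell=\diag\varphi'(h^\ell)$, $g_L=\beta^L$ and $g_{\ell-1}=W_\ell^\tp D_\ell g_\ell$, so that $g_0=\nabla S$. We first show that, outside an event of small probability, all $\|W_\ell\|\le K+2$ and the following hold for $1\le\ell\le L$:
\begin{enumerate}
\item[(a)] $\max_\ell\|g_\ell(x)\|_\infty\lesssim d^{-1/2}$ outside a set of $x$ of measure at most $1/d$, and $|g_\ell(x)|\lesssim1$ for all $x$;
\item[(b)] $\|\Cov_x(D_\ell g_\ell)\|\lesssim1/d$;
\item[(c)] $|\E_xD_\ell g_\ell-\rho_\ell\beta^\ell|^2\lesssim d^{-1/4}$.
\end{enumerate}

Given $x$ and the inner weights, each entry of $g_\ell$ is a centered Gaussian in $a$, of variance $\lesssim1/d$. A union bound and Markov's inequality give (a). The Jacobian in $x$ of $D_\ell g_\ell$ is $\diag(\varphi''(h^\ell)\circ g_\ell)\nabla h^\ell+D_\ell\nabla g_\ell$. By induction from the top layer, its operator norm is $\lesssim\max_i\|g_i\|_\infty$, as in the Hessian bound of \cite{LZB}. The Poincar\'e inequality and (a) give (b).

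For (c), replace $D_L,D_{L-1},\dots,D_\ell$ in turn by the corresponding $\rho_i$. This gives
\[
(D_\ell g_\ell-\rho_\ell\beta^\ell)^\tp=\sum_{i=\ell}^L(\beta^i)^\tp(D_i-\rho_i)J_i,\qquad J_\ell=I,\qquad J_i=W_iD_{i-1}J_{i-1}.
\]
The vector $\beta^i$ is independent of $W_1,\dots,W_i$, and $\E\beta^i(\beta^i)^\tp$ is a multiple of the identity with trace $\lesssim1$. So the $x$-average of term $i$ has expected squared norm
\[
\lesssim\E\big[(\varphi'(h_j(x))-\rho_i)(\varphi'(h_j(x'))-\rho_i)\,(J_i(x)J_i(x')^\tp)_{jj}\big],
\]
where $j\in\cI_i$ and $x,x'$ are independent. Condition on $x,x'$ and the layers below $i$. The last factor equals $1$, or is a quadratic form in row $j$ of $W_i$. It is within $\lesssim d^{-1/2}$ in $L^2$ of its conditional mean, whose $L^2$ norm is $\lesssim1$. The conditional mean of the product of the first two factors is $\lesssim d^{-1/2}$ in $L^2$, by \eqref{eq:compare} and Lemma~\ref{lem:kernel} with $s=0$ and $s=1$. The expectation is thus $\lesssim d^{-1/2}$, and Markov's inequality gives (c).

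Now let hats denote the quantities of $\hat S$, and let $L^2$ norms refer to $x$. The vectors $x$ and $\varphi(h^\ell(x))$ are odd in $x$ with Lipschitz constants $\lesssim1$. By the Poincar\'e inequality, their second moment matrices have operator norm $\lesssim1$. Multiplying one of them by the next weight error therefore gives a vector of $L^2$ norm $\lesssim\varepsilon\sqrt d$. By induction, $\|\hat h^\ell-h^\ell\|_{L^2}\lesssim\varepsilon\sqrt d$ for $\ell\le L$. For the gradients, write
\[
\hat g_{\ell-1}-g_{\ell-1}=\hat W_\ell^\tp\hat D_\ell(\hat g_\ell-g_\ell)+\hat W_\ell^\tp(\hat D_\ell-D_\ell)g_\ell+(\hat W_\ell-W_\ell)^\tp D_\ell g_\ell .
\]
The first term has norm at most $C|\hat g_\ell-g_\ell|$. By (a), and because $\varphi'$ is bounded and Lipschitz, the second has squared $L^2$ norm $\lesssim\varepsilon^2+1/d$. By (b), (c) and the hypotheses, the third has squared $L^2$ norm at most
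\[
|\hat W_\ell-W_\ell|^2\|\Cov_x(D_\ell g_\ell)\|+|(\hat W_\ell-W_\ell)^\tp\E_xD_\ell g_\ell|^2\lesssim\varepsilon^2+d^{-1/4}.
\]
Starting from $|\hat g_L-g_L|\le\varepsilon$, we obtain $\E_x|\nabla\hat S-\nabla S|^2\lesssim\varepsilon^2+d^{-1/4}$. The function $\hat S-S$ is odd, so it has mean zero, and the Poincar\'e inequality ends the proof.\qed

\end{document}
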